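\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\regret}{Regret}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{A Primal Proof that Blackwell Approachability\\ and Low-Regret Learning are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Bartlett and Hazan proved that algorithms for Blackwell approachability and for Online Linear Optimization can be efficiently converted into one another. We derive their theorem from the definition of regret, the Cauchy--Schwarz inequality, and the fact that a convex set contains the averages of its points. The reductions invoke no dual formula for the distance to a set, no separation theorem and no minimax theorem. Efficient calibrated forecasting follows as a special case.
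\end{abstract}

\section{Introduction}

In a zero-sum game with a scalar payoff, whatever a player can secure by replying to her opponent's mixed strategy she can also secure by announcing her own first. For vector payoffs this is false. Blackwell \cite{Bla56} discovered that repetition repairs it: if every strategy of the opponent has a reply whose payoff lies in a convex set $S$, then the player can drive her \emph{average} payoff to $S$ without seeing any move in advance.

The theory of no-regret learning dates from the same years \cite{Han57}, and Blackwell \cite{Bla54} saw that his theorem yields a no-regret algorithm for finitely many actions. Abernethy, Bartlett and Hazan \cite{ABH} later showed that approachability and Online Linear Optimization (OLO) reduce efficiently to each other.

The substantial direction turns a learner into an approachability algorithm. The standard proofs do this by writing the distance to $S$ as a maximum over the halfspaces that contain $S$, and then showing that no such halfspace is badly violated. This takes a duality theorem. But we only want an \emph{upper} bound on a distance, and for that it is enough to exhibit one nearby point of $S$.

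We therefore ask the player to name, on each round, a \emph{target} $s_t\in S$ along with her action. A learner on the unit ball is charged the cost vector $f_t=s_t-\ell_t$, where $\ell_t$ is the payoff. The player arranges that the learner's cost is never negative. Its regret is then at least $\|\sum_t f_t\|$, which is $T$ times the distance from the average payoff to the average target, and the average target lies in $S$. That is the whole argument. It also applies, with no change to the reduction, to the calibration problem treated in \cite{ABH}.

\paragraph{Related work}
The proof in \cite{ABH} lifts $S$ to a cone. It uses the bipolar theorem, a dual formula for the distance to a cone, an estimate of the distortion caused by lifting, and Sion's minimax theorem. The simplest later proof we know is that of Shimkin \cite{Shi16}, outlined earlier in \cite[Appendix A]{BS15} and presented in Hazan's textbook \cite[Section 13.2]{Haz}. It avoids the lifting but keeps three steps:
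\begin{enumerate}
\item the formula $\dist(z,S)=\max_{\|\theta\|\le1}\{\ip{\theta}{z}-h_S(\theta)\}$, with $h_S$ the support function of $S$, which rests on minimax or on separation;
\item a reduction to online \emph{convex} optimization, which must be linearized by subgradients of $h_S$ to reach OLO;
\item a minimax theorem, to pass from replies to halfspaces.
\end{enumerate}
Our proof has no counterpart of the first two steps, and replaces the third by one more use of the definition of regret. Dann et al.\ \cite{DMMSS} also give short reductions. They measure the violation of a family of linear constraints, so the first step is still needed to recover the distance to $S$.

The devices we use have earlier sources. Steering the average payoff toward an average of target points is the idea of Bernstein and Shimkin \cite{BS15}, who use one fixed steering rule and a saddle point on each round. Marinov et al.\ \cite{MMOSZ} feed payoff minus target to a learner on the ball, and Algorithm~\ref{alg:two} is in effect their outer loop with epochs of length one. They study the harder, opportunistic problem, let an inner learner play against the real adversary, and obtain rates $T^{-1/4}$ and $T^{-1/3}$ in general dimension. With support points as targets and gradient descent as the learner, Algorithm~\ref{alg:two} has the same iterates as \cite[Section 3.3]{Shi16}. Lemma~\ref{lem:safe}(ii) is Freund and Schapire's proof of the minimax theorem \cite{FS99}, with the average vector payoff kept as a target. For the easy direction we use the game of \cite{ABH}. Our contribution is the observation that these pieces prove the entire equivalence, with no loss in rate and no further convex analysis. We claim no new rates.

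\section{Preliminaries}

All sets are nonempty and finite-dimensional, as in the reductions of \cite{ABH}. Norms are Euclidean unless we say otherwise, $\|S\|:=\sup_{s\in S}\|s\|$, and $\oplus$ denotes concatenation.

\subsection{Blackwell Approachability}

A \emph{game} consists of compact convex sets $\cX$ and $\cY$ and a biaffine payoff $\ell:\cX\times\cY\to\R^d$. In coordinates, $\ell(x,y)=M(x)y+b(x)$ with $M$ and $b$ affine in $x$. Thus $M$ is bounded on $\cX$, and $R:=\max\|\ell(x,y)\|$ is finite. On round $t$, an algorithm $\cA$ picks $x_t\in\cX$ knowing $y_1,\dots,y_{t-1}$, and the adversary then picks $y_t\in\cY$. For a convex set $S\subseteq\R^d$ we write
\[
\bar\ell_T:=\frac1T\sum_{t=1}^T\ell(x_t,y_t),\qquad
D_T(\cA):=\dist(\bar\ell_T,S)=\inf_{s\in S}\|\bar\ell_T-s\|.
\]

\begin{defn}
The set $S$ is
\begin{itemize}
\item \emph{approachable} if some $\cA$ has $D_T(\cA)\to0$ against every sequence $y_1,y_2,\dots$;
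\item \emph{response-satisfiable} if each $y\in\cY$ has a response $x\in\cX$ with $\ell(x,y)\in S$;
\item \emph{halfspace-satisfiable} if each closed halfspace $H\supseteq S$ admits an $x\in\cX$ with $\ell(x,y)\in H$ for all $y\in\cY$.
\end{itemize}
Procedures that return these points $x$ are called a \emph{response oracle} and a \emph{halfspace oracle}.
\end{defn}

\begin{thm}[Blackwell \cite{Bla56}]\label{thm:blackwell}
A closed convex response-satisfiable set is approachable, with $D_T(\cA)=O(T^{-1/2})$ uniformly over the adversary's moves.
\end{thm}

The converse is immediate. If the adversary repeats one move $y$, then $\bar\ell_T$ stays in the compact convex set $\ell(\cX,y)$, which must therefore meet any closed approachable set.

\subsection{Online Linear Optimization}

An OLO algorithm $\cL$ on a compact convex set $\cK$ picks $x_t\in\cK$ and then sees a cost vector $f_t$. The costs come from a known bounded set, which we may enlarge to a closed ball $\cF$.

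\begin{defn}
The \emph{regret} of $\cL$ is $\regret_T(\cL):=\max_{u\in\cK}\sum_{t=1}^T\ip{f_t}{x_t-u}$. We call $\cL$ \emph{no-regret} if this is at most $O(\sqrt T)$, uniformly over cost sequences in $\cF$.
\end{defn}

\begin{thm}[Zinkevich \cite{Zin03}]\label{thm:olo}
A no-regret algorithm exists for every $\cK$ and $\cF$.
\end{thm}

Specifically, if $\cK$ has diameter $\Delta$ and $\|f_t\|\le G$, then projected Online Gradient Descent with step sizes $\Delta/(G\sqrt t)$ has regret at most $\frac32G\Delta\sqrt T$ for all $T$ \cite[Theorem 3.1]{Haz}. Theorems~\ref{thm:blackwell} and~\ref{thm:olo} are the two statements to be proved equivalent, and the proof of the equivalence assumes neither.

\subsection{Regret on a ball}

Let $B$ be the Euclidean unit ball. Since $\max_{\theta\in B}\ip{-v}{\theta}=\|v\|$, a learner that plays $\theta_1,\theta_2,\ldots\in B$ has
\begin{equation}\label{eq:ball}
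\regret_T(\cL)=\sum_{t=1}^T\ip{f_t}{\theta_t}+\Big\|\sum_{t=1}^Tf_t\Big\|.
\end{equation}
The same identity holds on the cube $[-1,1]^d$, with $\|\cdot\|_1$ in place of $\|\cdot\|$.

\section{Equivalence of Approachability and Low-Regret Learning}

We now state the equivalence of \cite{ABH} and describe the two reductions. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:main}
The following bounds hold for every $T$ and every sequence of moves of the adversary.
\begin{enumerate}
\item[(a)] Each OLO problem $(\cK,\cF)$ is a game with a closed convex response-satisfiable set $S$, such that any algorithm $\cA$ for the game is an OLO algorithm $\cL$ with
\[
\regret_T(\cL)/T\le(1+\|\cK\|)\,D_T(\cA).
\]
\item[(b)] If $S$ is compact, convex and halfspace-satisfiable, then any OLO algorithm $\cL$ on $B$ gives an algorithm $\cA$ with
\[
D_T(\cA)\le\regret_T(\cL)/T.
\]
A round takes one call to $\cL$, one linear maximization over $S$ and one call to the halfspace oracle. The costs have norm at most $R+\|S\|$.
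\item[(c)] If $S$ is convex and response-satisfiable, and possibly unbounded, then any no-regret algorithms on $B$ and on $\cY$ give an algorithm $\cA$ with $D_T(\cA)=O(T^{-1/2})$. Round $t$ takes $O(t)$ calls to them and to the response oracle.
\end{enumerate}
In particular, Theorem~\ref{thm:blackwell} implies Theorem~\ref{thm:olo} by (a), and the converse holds by (c).
\end{thm}

For the first reduction we keep the game and the set of \cite{ABH}, and simply write the set as a list of inequalities.

\begin{algorithm}[ht]
\caption{From an Approachability Algorithm $\cA$ to an OLO Algorithm $\cL$}\label{alg:one}
\begin{algorithmic}
\STATE Game: $\cX=\cK$, $\cY=\cF$ and $\ell(x,f)=\ip{f}{x}\oplus(-f)$
\STATE Set: $S=\{s:\ip{s}{1\oplus u}\le0\text{ for all }u\in\cK\}$
\FOR{$t=1,2,\dots$}
\STATE Play the point $x_t$ chosen by $\cA$, and report $f_t$ to $\cA$ as the adversary's move
\ENDFOR
\end{algorithmic}
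\end{algorithm}

\begin{prop}\label{prop:one}
In Algorithm~\ref{alg:one}, $S$ is closed and convex, any minimizer of $\ip{f}{\cdot}$ over $\cK$ is a response to $f$, and $\regret_T(\cL)/T\le(1+\|\cK\|)D_T(\cA)$.
\end{prop}

In the second reduction the learner proposes a direction. The player answers with an action and a target, chosen so that the payoff cannot overshoot the target by much in that direction.

\begin{defn}
A pair $(x,s)\in\cX\times S$ is \emph{$\delta$-safe} for $\theta\in\R^d$ if $\ip{\theta}{\ell(x,y)-s}\le\delta$ for all $y\in\cY$.
\end{defn}

\begin{algorithm}[ht]
\caption{From an OLO Algorithm $\cL$ on $B$ to an Approachability Algorithm $\cA$}\label{alg:two}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Obtain $\theta_t$ from $\cL$
\STATE Find a pair $(x_t,s_t)$ that is $\delta_t$-safe for $\theta_t$
\STATE Play $x_t$ and observe $y_t$
\STATE Give $\cL$ the cost vector $f_t=s_t-\ell(x_t,y_t)$
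\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:two}
For any convex $S$, Algorithm~\ref{alg:two} satisfies
\[
D_T(\cA)\le\frac1T\Big(\regret_T(\cL)+\sum_{t=1}^T\delta_t\Big).
\]
If $\cL$ runs on the cube instead of $B$, the same bound holds for the distance in the norm $\|\cdot\|_1$.
\end{prop}

Each of the two satisfiability conditions supplies safe pairs directly, so we never have to prove that the conditions are equivalent.

\begin{lem}\label{lem:safe}
Let $S$ be convex and let $\theta\in B$.
\begin{enumerate}
\item[(i)] If $S$ is compact and halfspace-satisfiable, then one linear maximization over $S$ and one oracle call give a $0$-safe pair for $\theta$.
\item[(ii)] If $S$ is response-satisfiable, then $N$ rounds of any OLO algorithm $\cL'$ on $\cY$ and $N$ oracle calls give a $(\regret_N(\cL')/N)$-safe pair $(x,s)$ for $\theta$, with $\|s\|\le R$. The costs given to $\cL'$ are bounded independently of $\theta$ and $N$.
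\end{enumerate}
\end{lem}

\paragraph{Comparison with the original statement}
Part (a) is Lemma~5 and Proposition~1 of \cite{ABH}. Part (b) corresponds to their Proposition~2, which has an extra factor $1+\|S\|$ and costs of norm at most $R$. Their payoffs have first coordinate $1$, so $R\ge1$. Dividing our costs by $1+\|S\|$ therefore gives exactly their inequality with their cost bound. They access $S$ through a learner on part of its polar cone, whereas we use linear maximization. Appendix~\ref{app:cone} shows that Proposition~\ref{prop:two} also proves the guarantee for their algorithm as it stands.

\section{Efficient Calibration via Safe Pairs}

Fix $\eps=1/m$ for an integer $m\ge2$, and let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$. On round $t$ a forecaster draws $i_t\in\{0,\dots,m\}$ from a distribution $w_t$ and announces the probability $i_t\eps$. The outcome $y_t\in\{0,1\}$ may depend on the past and on $w_t$, but not on the draw. For such a forecaster, the calibration rate of \cite{ABH} is
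\[
C_T^\eps=\Big\|\frac1T\sum_{t=1}^T(y_t-i_t\eps)\,e_{i_t}\Big\|_1-\frac\eps2 .
\]
We recover their Theorem~6, with the sampling error made explicit.

\begin{thm}\label{thm:calib}
There is a forecaster that uses $O(\log\frac1\eps)$ operations per round and, for each $T$ and $\beta\in(0,1)$, satisfies $C_T^\eps\le6\sqrt{(m+1+\ln(1/\beta))/T}$ with probability at least $1-\beta$.
\end{thm}

\paragraph{The Game}
Following \cite{Fos99,ABH}, let $\cX$ be the set of distributions on $\{0,\dots,m\}$, let $\cY=[0,1]$, and put
\[
\ell(w,y)=\sum_{i=0}^m w(i)(y-i\eps)\,e_i,\qquad S=\{s:\|s\|_1\le\eps/2\}.
\]
We run Algorithm~\ref{alg:two} on the cube, with targets of the form $s=\ell(w,q)$ for $q\in[0,1]$. Then $\ell(w,y)-s=(y-q)w$. So the pair $(w,s)$ is $0$-safe when $s\in S$ and $(y-q)\ip{\theta}{w}\le0$ for all $y\in[0,1]$.

\paragraph{Finding a Safe Pair}
We choose $w$ as in \cite{ABH}. If $\theta(0)\le0$, take $w=e_0$ and $q=0$. Otherwise, if $\theta(m)\ge0$, take $w=e_m$ and $q=1$. In both cases $s=0$ and the sign condition holds. In the remaining case, binary search finds $i$ with $\theta(i)>0\ge\theta(i+1)$. Let $w$ be the mixture of $e_i$ and $e_{i+1}$ with $\ip{\theta}{w}=0$, and let $q=(i+\frac12)\eps$. Then $\|s\|_1=\eps/2$, and the pair is again $0$-safe.

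\paragraph{The Learner}
We use Online Gradient Descent, started from the zero array. The cost $f_t=(q_t-y_t)w_t$ has at most two nonzero entries, so an update changes and clips at most two coordinates. The binary search therefore dominates the running time. Since $\|f_t\|\le1$ and the cube has diameter $2\sqrt{m+1}$, the regret is at most $3\sqrt{(m+1)T}$.

\begin{proof}[Proof of Theorem~\ref{thm:calib}]
Proposition~\ref{prop:two} gives $\|\bar\ell_T\|_1\le\eps/2+3\sqrt{(m+1)/T}$. Let $\xi_t=(y_t-i_t\eps)e_{i_t}-\ell(w_t,y_t)$. For each $\sigma\in\{-1,1\}^{m+1}$, the numbers $\ip{\sigma}{\xi_t}$ are martingale differences bounded by $2$ in absolute value. By Azuma's inequality their sum exceeds $a>0$ with probability at most $e^{-a^2/(8T)}$. A union bound over $\sigma$ gives $\|\sum_t\xi_t\|_1\le\sqrt{8T(m+1+\ln(1/\beta))}$ with probability at least $1-\beta$. The theorem follows from the triangle inequality, since $3+\sqrt8<6$.
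\end{proof}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The set $S$ is an intersection of closed halfspaces. Since $\ip{\ell(x,f)}{1\oplus u}=\ip{f}{x-u}$, we have $\ell(x,f)\in S$ whenever $x$ minimizes $\ip{f}{\cdot}$ over $\cK$. For all $u\in\cK$ and $s\in S$,
\[
\frac1T\sum_{t=1}^T\ip{f_t}{x_t-u}=\ip{\bar\ell_T}{1\oplus u}\le\ip{\bar\ell_T-s}{1\oplus u}\le(1+\|\cK\|)\,\|\bar\ell_T-s\|.
\]
Take the maximum over $u$ and the infimum over $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Safety gives $\ip{f_t}{\theta_t}\ge-\delta_t$, and convexity gives $\frac1T\sum_ts_t\in S$. Hence, by \eqref{eq:ball}, in either norm,
\[
T\,D_T(\cA)\le\Big\|\sum_{t=1}^Ts_t-T\bar\ell_T\Big\|=\Big\|\sum_{t=1}^Tf_t\Big\|\le\regret_T(\cL)+\sum_{t=1}^T\delta_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
(i) If $\theta=0$, any pair is $0$-safe. Otherwise let $s$ maximize $\ip{\theta}{\cdot}$ over $S$. The halfspace $\{z:\ip{\theta}{z-s}\le0\}$ contains $S$, so the oracle supplies $x$.

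(ii) When $\cL'$ plays $\hat y_k$, let $\hat x_k$ be a response to $\hat y_k$, and give $\cL'$ the cost $g_k=-M(\hat x_k)^{\top}\theta$. These costs are uniformly bounded because $M$ is bounded. Put
\[
x=\frac1N\sum_{k=1}^N\hat x_k\in\cX,\qquad s=\frac1N\sum_{k=1}^N\ell(\hat x_k,\hat y_k)\in S.
\]
Then $\|s\|\le R$, and for every $y\in\cY$,
\[
\ip{\theta}{\ell(x,y)-s}
=\frac1N\sum_{k=1}^N\ip{\theta}{\ell(\hat x_k,y)-\ell(\hat x_k,\hat y_k)}
=\frac1N\sum_{k=1}^N\ip{g_k}{\hat y_k-y}
\le\frac{\regret_N(\cL')}{N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:one}. Part (b) is Proposition~\ref{prop:two} with the pairs of Lemma~\ref{lem:safe}(i). For (c), use Lemma~\ref{lem:safe}(ii) on round $t$ with $N=t$ and a fresh copy of $\cL'$. Then $\|f_t\|\le2R$ and we may take $\delta_t=O(t^{-1/2})$. Both $\regret_T(\cL)$ and $\sum_t\delta_t$ in Proposition~\ref{prop:two} are therefore at most $O(\sqrt T)$.
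\end{proof}

\section{The original conic reduction}\label{app:cone}

Theorem~\ref{thm:main} does not depend on this appendix. We include it to show that the guarantee for the particular algorithm of \cite[Proposition 2]{ABH} also follows from Proposition~\ref{prop:two}.

In that setting $S$ is compact, convex and halfspace-satisfiable. Both $S$ and the payoffs lie in the hyperplane $P=\{z:\ip{e}{z}=1\}$, where $e$ is the first coordinate vector. The learner $\cL$ runs on
\[
\cK=\{\theta\in B:\ip{\theta}{s}\le0\text{ for all }s\in S\}.
\]
Given $\theta_t$, the algorithm $\cA$ asks the halfspace oracle for an $x_t$ with $\ip{\theta_t}{\ell(x_t,y)}\le0$ for all $y$. It plays $x_t$ and gives $\cL$ the cost $-\ell(x_t,y_t)$.

\begin{prop}
This algorithm satisfies $D_T(\cA)\le(1+\|S\|)\regret_T(\cL)/T$.
\end{prop}

\begin{proof}
Call the right-hand side $\delta$. The learner's costs are nonnegative, so $\ip{\theta}{\bar\ell_T}\le\regret_T(\cL)/T$ for all $\theta\in\cK$. Given $u\in B$, let $s_u$ maximize $\ip{u}{\cdot}$ over $S$, and put $v=u-\ip{u}{s_u}e$. Then $\|v\|\le1+\|S\|$, and $\ip{v}{z}=\ip{u}{z-s_u}$ for all $z\in P$. Hence $v/(1+\|S\|)\in\cK$, and so
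\[
\ip{u}{\bar\ell_T-s_u}\le\delta.
\]
Thus, in the auxiliary game whose payoff is the constant $\bar\ell_T$, any action together with $s_u$ is $\delta$-safe for $u$. Run Algorithm~\ref{alg:two} on this game for $N$ rounds, with Online Gradient Descent as the learner. The costs have norm at most $R+\|S\|$, so Proposition~\ref{prop:two} gives $\dist(\bar\ell_T,S)\le\delta+O(N^{-1/2})$. Let $N\to\infty$.
\end{proof}

\end{document}
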